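\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\bgam}{{\boldsymbol{\gamma}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\vol}{vol}
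\DeclareMathOperator{\adj}{adj}

\title{Exact Quantizer Constants Can Have \\ Superexponentially Many Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean square error of a lattice quantizer with an integer Gram matrix is a
rational number, which gives the normalized second moment exactly. In every
sufficiently large dimension $n$, a Gram matrix with polynomially many digits
is shown to exist for which the denominator of this number has at least
$n^{n/100}$ distinct prime factors. For inputs of this size, calculating the
exact fraction therefore takes time $n^{\Theta(n)}$ in the worst case, without
any complexity assumption. The proof recovers volumes of polytopes from the
differences between the second moment formulas of neighboring phases. We also
show that calculating a prescribed number of digits is \#P-hard, and that every
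positive real algebraic number is the unique optimal scale factor within some
one-parameter family of glued product lattices.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{quantizer constant,} or normalized second moment
(NSM), measures the average squared error made by rounding to the nearest point
of a lattice \cite[Ch.~2]{splag}. Competing lattices often differ by less than
a Monte Carlo estimate can resolve, so much work has gone into finding NSMs
exactly.

Conway and Sloane treated the root lattices in 1982 \cite{conway82}, and Barnes
and Sloane all three-dimensional lattices in 1983 \cite{barnes83}. Algorithms
for general lattices followed in \cite{viterbo96,dutour09,pookkolb22}. All of
them construct the faces of the Voronoi region, whose number can grow
factorially with the dimension.

Exact calculation has become more important with the discovery of good
\emph{parametric lattices,} first in dimension $9$ \cite{allen21} and then by
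Pook-Kolb, Agrell, and Allen in dimensions $13$ and $14$ \cite{source}. There,
scaled lattices are glued together, the NSM is found as a function of the scale
factors, and the function is minimized. The parameter space splits into
\emph{phases,} each with its own formula. The $13$-dimensional formula has
$120$ coefficients of about $40$ digits, but no prime above $13$ divides its
denominator, and the formulas in two adjacent phases differ by one simple term.
This raises three questions. Do exact NSMs stay short in higher dimensions? Can
they be found much faster than by listing faces? Which numbers can occur as
optimal parameters?

The present paper answers these questions, the first two in the worst case. For
every large $n$, there is an $n\times n$ integer Gram matrix with entries of
$O(n^3\log n)$ bits whose mean square error has at least $n^{n/100}$ distinct
primes in its denominator (Theorem~\ref{th:main}). No algorithm can write down
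this fraction in time $2^{O(n)}$. Listing faces takes time $n^{O(n)}$
(Theorem~\ref{th:upper}) and is thus optimal up to the constant in the
exponent. With a smaller constant, the lower bound also holds among lattices
whose NSM is below any fixed value greater than the limit $1/(2\pi e)$
(Corollary~\ref{co:good}). Asking for only polynomially many digits leaves a
\#P-hard problem (Theorem~\ref{th:sharpP}). Finally, the unique minimizers of
one-parameter families of glued integral lattices are precisely the positive
real algebraic numbers (Theorem~\ref{th:algebraic}).

The other classical lattice parameters behave differently. The complexity of
the packing radius was studied by Ajtai \cite{ajtai98} and that of the covering
radius recently by Vallentin \cite{vallentin26}, but the squares of both radii
are fractions of polynomial length. Shortest and closest vectors can be found
in single exponential time \cite{micciancio13}. Dutour Sikiri\'c, Sch\"urmann,
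and Vallentin proved that counting the vertices of the Voronoi region is
\#P-hard \cite{dutour09}. We know of no earlier lower bound for the exact NSM.

The closest earlier results concern general polytopes. Dyer and Frieze proved
that computing the volume is \#P-hard \cite{dyer88}, and Lawrence showed with a
projective image of the cube that the volume can have exponentially many digits
\cite{lawrence91}. We borrow Lawrence's idea of letting different vertices
contribute different primes. The main work is to transfer volumes of polytopes
to second moments of lattices, and to obtain $n^{\Omega(n)}$ primes in only $n$
dimensions. The transfer was suggested by the simple difference between the two
phases in \cite{source}.

\section{Lattice Definitions}

\subsection{Basic notions}

Vectors are rows, $\bone$ is the all-one vector, and $\be_i$ is a standard unit
vector. We write $\bA[\bx]\defeq\bx\bA\bx^T$ and $s_+\defeq\max(s,0)$. A
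lattice $\Z^n\bB$ with Gram matrix $\bA=\bB\bB^T$ has the \emph{mean square
error} and NSM
\begin{equation}\label{eq:E}
  E(\bA)\defeq\int_{[0,1)^n}\min_{\bu\in\Z^n}\bA[\bx-\bu]\dd\bx,
  \qquad
  G(\bA)\defeq\frac{E(\bA)}{n(\det\bA)^{1/n}} .
\end{equation}
The lattice is \emph{integral} if $\bA$ has integer entries. In this case
$E(\bA)$ is rational, and by \emph{calculating the NSM exactly} we mean writing
out its numerator and denominator. Using the rational number $G(\bA)^n$ instead
does not help, since its denominator is a multiple of that of $E(\bA)$.
Denominators always refer to lowest terms.

The substitution $\bw=2\bx\bA$ takes the Voronoi region to
\begin{equation}\label{eq:W}
  W(\bA)\defeq\{\bw\in\R^n\colon \bw\cdot\bu\le\bA[\bu]
  \text{ for all }\bu\in\Z^n\},
\end{equation}
which has volume $2^n\det\bA$. With $\adj\bA$ denoting the adjugate,
\begin{equation}\label{eq:EW}
  (\det\bA)^2E(\bA)=2^{-n-2}\int_{W(\bA)}(\adj\bA)[\bw]\dd\bw .
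\end{equation}
A vector $\bv\in\Z^n$ is \emph{relevant} if its inequality defines a facet of
$W(\bA)$. We let $S_\bv(\bA)$ be the $(n-1)$-dimensional volume of this facet
divided by $\|\bv\|$.

\subsection{Phases}
\label{sec:phases}

A \emph{phase} is here the set of all Gram matrices having a given Delaunay
triangulation $T$ of $\Z^n$. We use the following facts from Voronoi's
reduction theory \cite[Sec.~5]{schurmann06}, \cite[Sec.~3]{dutour16}.
\begin{itemize}
\item[($i$)] Each phase is an open polyhedral cone, given by one inequality
  $\sum_i\lambda_i\bA[\bu_i]>0$ for each pair of adjacent simplices. The
  $\bu_i$ are the $n+2$ vertices of the pair and the $\lambda_i$ form their
  affine dependency.
\item[($ii$)] The closures of the phases form a locally finite cover of the
  positive definite matrices.
\item[($iii$)] A Gram matrix lies in the closure of the phase of $T$ if and
  only if $T$ refines its Delaunay subdivision.
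\end{itemize}

We call a phase \emph{cubic} if its closure contains the identity $\bI$. Its
triangulation then refines the tiling by unit cubes. There are finitely many
cubic phases, and their closures cover a neighborhood of $\bI$. In them, all
relevant vectors lie in $\{0,\pm1\}^n$. By Cramer's rule, their inequalities
can be written with integer coefficients of size $n^{O(n)}$.

\subsection{Glued lattices}

Let $K_1$ and $K_2$ be integral lattices and $\Gamma$ a subgroup of
$K_1^*/K_1\times K_2^*/K_2$. As in \cite{source}, the \emph{glued product} with
scale factor $a>0$ is
\begin{equation}\label{eq:glued}
  L(a)\defeq\bigcup_{[\by_1\;\by_2]\in\Gamma}(K_1+\by_1)\times a(K_2+\by_2).
\end{equation}
It has a Gram matrix $\bA_1+a^2\bA_2$ with rational $\bA_1$ and $\bA_2$. A
product of one-dimensional lattices is called \emph{rectangular.}

\section{Parametric Voronoi Regions}

\subsection{The second moment within a phase}

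The \emph{index} of a simplex is $n!$ times its volume. Let $D_T$ be the least
common multiple of the indices of the simplices of $T$.

\begin{lemma}\label{le:poly}
On the closure of the phase of $T$, the function $(\det\bA)^2E(\bA)$ equals a
polynomial $P_T$ of degree $2n+1$ in the entries of $\bA$. Its coefficients are
rational, with denominators dividing $(n+2)!\,(2D_T)^{n+2}$.
\end{lemma}

\begin{proof}
The vertices of $W(\bA)$ correspond to the simplices
$\{\bzero,\bu_1,\ldots,\bu_n\}$ of $T$ and solve $\bw\cdot\bu_i=\bA[\bu_i]$.
They are linear in $\bA$, with denominators dividing $D_T$. Triangulate
$W(\bA)$ recursively, by coning each face from one of its vertices. This can be
done in the same way throughout the phase, and no simplex changes its
orientation, because the phase is connected. The integral of a quadratic form
$q$ over a simplex with vertices $\bw_0,\ldots,\bw_n$ is
\[
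  \frac{\lvert\det(\bw_1-\bw_0,\ldots,\bw_n-\bw_0)\rvert}{(n+2)!}
  \Big(\sum_iq(\bw_i)+q\Big(\sum_i\bw_i\Big)\Big).
\]
Insert this into \eqref{eq:EW} and extend to the closure by continuity.
\end{proof}

We say that a prime \emph{occurs} in a polynomial if it divides the denominator
of some coefficient. It occurs in a phase if it occurs in $P_T$.

\begin{theorem}\label{th:upper}
If the Gram matrix $\bA$ has integer entries of at most $b$ bits, then the
fraction $E(\bA)$ has $O(\sqrt{n!}\,n^2\log n+nb)$ digits. It can be calculated
in time $n^{O(n)}b^{O(1)}$.
\end{theorem}

\begin{proof}
Choose a phase whose closure contains $\bA$. The indices of the translation
classes of simplices are positive integers with sum $n!$. At most
$\sqrt{2\cdot n!}$ of them are distinct, so
$\log D_T\le\sqrt{2\cdot n!}\,\log n!$. The first claim follows from
Lemma~\ref{le:poly} and $E(\bA)\le n^22^b$.

The fewer than $2^{n+1}$ relevant vectors are found in time $2^{O(n)}b^{O(1)}$
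\cite{micciancio13}. The maximal chains of faces of $W(\bA)$ correspond to the
maximal chains of Delaunay faces starting at $\bzero$. Refinement does not
decrease their number, which is therefore at most $(n+1)!\,n!$. The chains can
be listed by linear programming, and the triangulation in Lemma~\ref{le:poly}
has at most one simplex per chain.
\end{proof}

\subsection{Facet volumes from phase changes}

Large primes in the individual terms of $P_T$ could cancel in the sum. To rule
this out, we will isolate one facet of the Voronoi region. The first step is to
stack slightly shifted copies of a lattice. For a $k\times k$ Gram matrix $\bA$
and $\btau\in\Z^k$, let
\[
  \hat\bA\defeq\begin{bmatrix}\bA&\epsilon\btau^T\\ \epsilon\btau&1\end{bmatrix},
  \qquad
  \Psi(\bA,\btau)\defeq\frac{1}{2^k\det\bA}
  \sum_{\bv\text{ relevant}}|\btau\cdot\bv|^3S_\bv(\bA).
\]

\begin{lemma}\label{le:cubic}
For fixed $\bA$ and $\btau$, there are constants $c_0$ and $c_2$ such that, as
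$\epsilon\to0^+$,
\begin{equation}\label{eq:cubic}
  E(\hat\bA)=c_0+c_2\epsilon^2+\tfrac16\Psi(\bA,\btau)\epsilon^3+O(\epsilon^4).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(\bx)\defeq\min_\bu\bA[\bx-\bu]$, $\bt\defeq\btau\bA^{-1}$, and
$a^2\defeq1-\epsilon^2\bA[\bt]$. Integrals over $\bx$ are taken over
$\R^k/\Z^k$. Since $\hat\bA[(\bx,s)]=\bA[\bx+s\epsilon\bt]+a^2s^2$, a
translation of $\bx$ gives
\[
  E(\hat\bA)=\int\!\!\int_0^1\min_{j\in\Z}
  \big(f(\bx-j\epsilon\bt)+a^2(s-j)^2\big)\dd s\dd\bx .
\]
The function $f$ is Lipschitz. For small $\epsilon$, only $j=0$ and $j=1$
therefore contribute, and their two parabolas cross inside $[0,1]$. Integrating
over $s$,
\begin{equation}\label{eq:layers}
  E(\hat\bA)=E(\bA)+\frac{a^2}{12}-\frac{J}{4a^2},
  \qquad
  J\defeq\int\big(f(\bx+\epsilon\bt)-f(\bx)\big)^2\dd\bx .
\end{equation}

The derivative of $f$ along $\bt$ is almost everywhere
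$\varphi(\bx)=2(\bx-\bu)\cdot\btau$, where $\bu$ attains the minimum in
$f(\bx)$. Writing the difference in $J$ as an integral of $\varphi$ yields
\[
  J=\epsilon^2\int\varphi^2\dd\bx
  -\frac12\int_0^\epsilon\!\!\int_0^\epsilon\Delta(|s-s'|)\dd s\dd s',
  \qquad
  \Delta(s)\defeq\int\big(\varphi(\bx+s\bt)-\varphi(\bx)\big)^2\dd\bx .
\]
Let $\bx$ lie in the Voronoi region of $\bzero$ and $\bx+s\bt$ in that of
$\bv$. The integrand of $\Delta(s)$ is then $4((s\bt-\bv)\cdot\btau)^2$, which
is $O(s^2)$ for $\bv=\bzero$. In the coordinates of \eqref{eq:W}, the
displacement is $2s\btau$. A relevant $\bv$ is thus reached from a set of $\bx$
of measure
\[
  \frac{2s\,(\btau\cdot\bv)_+S_\bv(\bA)}{2^k\det\bA}+O(s^2).
\]
Any other nonzero $\bv$ is reached only from within $O(s)$ of a face of
codimension two, a set of measure $O(s^2)$. Pairing $\bv$ with $-\bv$ gives
$\Delta(s)=4s\Psi+O(s^2)$. Hence
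$J=\epsilon^2\int\varphi^2\dd\bx-\frac23\Psi\epsilon^3+O(\epsilon^4)$, and
\eqref{eq:cubic} follows from \eqref{eq:layers}.
\end{proof}

Since $E(\hat\bA)$ is even in $\epsilon$, it has no third derivative at
$\epsilon=0$ when $\btau\ne\bzero$. The high order of differentiability seen at
the phase boundaries in \cite{allen21,source} is thus not a general rule.

The facet to be isolated is described as follows. Consider the multilinear
polynomials $g$ of degree at most two in $d$ variables that satisfy
$g(\bzero)=0$ and are nonnegative on $\{0,1\}^d$. They form a cone with
nonempty interior. Let
\begin{equation}\label{eq:Phi}
  \Phi(g)\defeq\{\bh\in\R^d\colon|\bh\cdot\bx|\le g(\bx)
  \text{ for all }\bx\in\{0,1\}^d\}.
\end{equation}
The normals in \eqref{eq:Phi} are fixed and the right-hand sides are linear in
$g$. The cone is therefore covered by finitely many closed, full-dimensional
polyhedral cones, on each of which $\vol\Phi(g)$ is a rational polynomial in
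the coefficients of $g$. We call these polynomials the \emph{pieces} of
$\vol\Phi$.

\begin{lemma}\label{le:five}
For every piece $V$ of $\vol\Phi$, there are five cubic phases in dimension
$d+2$ such that each odd prime occurring in $V$ occurs in at least one of them.
\end{lemma}

\begin{proof}
Let $k=d+1$, number the coordinates $0,\ldots,d$, and let $\bA$ be a
$k\times k$ Gram matrix close to $\bI$. Put $\bw=\bone\bA+\bh$ in \eqref{eq:W}.
The face with normal $\bone$ is given by $\bh\cdot\bone=0$ and
\[
  \bh\cdot\bu\le g_\bA(\bu)\defeq\bA[\bu]-\bu\bA\bone^T,\qquad\bu\in\Z^k .
\]
For $\bu\in\{0,1\}^k$, we have $g_\bA(\bu)=-\sum_{i<j}A_{ij}(u_i-u_j)^2$. The
inequalities of $\bu$ and $\bone-\bu$ combine to
$|\bh\cdot\bu|\le g_\bA(\bu)$, which forces $\bh\to\bzero$ as $\bA\to\bI$. For
all other $\bu$, the value $g_\bI(\bu)=\sum_iu_i(u_i-1)$ is at least a fixed
positive multiple of $\|\bu\|^2$. Their inequalities are therefore redundant
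for $\bA$ near $\bI$. From now on, let $g_\bA$ denote the multilinear
polynomial obtained by restricting to $\bu\in\{0,1\}^k$ with $u_0=0$.
Eliminating $h_0$ gives
\begin{equation}\label{eq:facet}
  S_\bone(\bA)=\vol\Phi(g_\bA)
\end{equation}
whenever $g_\bA$ is positive at all nonzero points of $\{0,1\}^d$. The linear
map from the off-diagonal entries of $\bA$ to the coefficients of $g_\bA$ is
invertible over $\Z[1/2]$.

Choose $\btau_0\in\Z^k$ with $\btau_0\cdot\bone=0$ and $|\btau_0\cdot\bv|\ge2$
for all $\bv\in\{0,\pm1\}^k$ other than $\bzero$ and $\pm\bone$. Let
$\btau_j\defeq\btau_0+j\be_1$ for $|j|\le2$. For relevant $\bv\ne\pm\bone$, the
quantity $|\btau_j\cdot\bv|^3$ is a polynomial of degree at most three in $j$,
so its fourth difference vanishes. For $\bv=\pm\bone$, it equals $|j|^3$.
Therefore
\begin{equation}\label{eq:difference}
  \frac{16\,S_\bone(\bA)}{2^k\det\bA}
  =\sum_{j=-2}^{2}(-1)^j\binom{4}{j+2}\Psi(\bA,\btau_j).
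\end{equation}

Let $\hat\bA_j$ be $\hat\bA$ with $\btau=\btau_j$. Each of the finitely many
linear forms that define the cubic phases in dimension $k+1$ has the value
$\rho_0(\bA)+\epsilon\rho_1$ at $\hat\bA_j$, where $\rho_0$ is affine and
$\rho_1$ is constant. Take a small ball of matrices $\bA$ near $\bI$ on which
$g_\bA$ lies in the interior of the cone of $V$, and on which each $\rho_0$ is
either identically zero or nowhere zero. For $\bA$ in this ball and small
$\epsilon>0$, all these forms have constant signs. Hence $\hat\bA_j$ stays in
the closure of a single cubic phase $T_j$, and
\[
  E(\hat\bA_j)=\frac{P_{T_j}(\hat\bA_j)}
  {\big(\det\bA-\epsilon^2(\adj\bA)[\btau_j]\big)^2}.
\]
We extract the coefficient of $\epsilon^3$ and apply \eqref{eq:cubic},
\eqref{eq:facet}, and \eqref{eq:difference}. This expresses
$(\det\bA)^2V(g_\bA)$ as a polynomial in $\bA$ whose coefficients are
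$\Z[1/2]$-linear combinations of those of the five $P_{T_j}$. The identity
holds on a ball and hence identically.

Let $p$ be an odd prime that occurs in none of the $T_j$. Then $p$ does not
occur in $(\det\bA)^2V(g_\bA)$. The polynomial $\det\bA$ is nonzero modulo $p$,
so by Gauss's lemma $p$ does not occur in $V(g_\bA)$, nor in $V$.
\end{proof}

\subsection{Polytope volumes from facet volumes}

We next show that a large class of polytopes can be obtained as limits of
$\Phi(g)$. Let $q$ be an integer polynomial of degree at most two that is
nonnegative on $\{0,1\}^r$, with $q(\bzero)=0$. Let $X$ be the set of its other
zeros in $\{0,1\}^r$, and let $\bgam\in\Z^r$ satisfy $\bgam\cdot\bx>0$ on $X$.
For $\by_1,\ldots,\by_s\in\{0,\pm1\}^r$ and integers $b_j\ge0$, define
\begin{equation}\label{eq:Pi}
  \Pi\defeq\{\bh\in\R^r\colon|\bh\cdot\bx|\le\bgam\cdot\bx
  \text{ for }\bx\in X,\ \
  |\bh\cdot\by_j|\le b_j\text{ for }j=1,\ldots,s\}.
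\end{equation}
The constraints with $b_j=0$ are equations. We assume that their vectors
$\by_j$ are linearly independent and that $\Pi$ is bounded.

If there are $e$ equations, replace each by $|\bh\cdot\by_j|\le\delta$, divide
the resulting volume by $(2\delta)^e$, and let $\delta\to0$. We denote the
limit by $\vol_*\Pi$. It does not change when a multiple of one equation is
added to another, or when an equation is used to eliminate a variable that has
coefficient $\pm1$ in it.

\begin{lemma}\label{le:transfer}
The number $\vol_*\Pi$ is rational. There are five cubic phases in dimension
$4r+2s+2$ such that each odd prime dividing its denominator occurs in at least
one of them.
\end{lemma}

\begin{proof}
First introduce $r$ variables $h_i'$ with the equations $h_i+h_i'=0$, replace
each term $-h_i$ in $\bh\cdot\by_j$ by $h_i'$, and add the $r$ new binary
variables to $q$. This preserves $\vol_*\Pi$. We now have $2r$ variables and
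$r+s$ vectors $\by_j$, all with entries $0$ and $1$.

For each $j$, add two binary variables $\xi_j$ and $\eta_j$, making $d=4r+2s$
in total. We use quadratic penalties, as is customary in pseudo-Boolean
optimization \cite{boros02}. Write $|\bx|$ and $|\bx-\by_j|$ for the Hamming
weight and distance, which are affine in $\bx$. For a large integer $M$, let
\[
  Q\defeq q(\bx)+\sum_j\Big(2M\xi_j|\bx|
  +\eta_j\big(M|\bx-\by_j|-q(\by_j)\big)
  +\xi_j\eta_j\big(q(\by_j)-M|\by_j|\big)\Big)
  +M^2\sum_{i<j}(\xi_i+\eta_i)(\xi_j+\eta_j).
\]
If two or more pairs $(\xi_j,\eta_j)$ are nonzero, then $Q\ge M^2-O(M)>0$. If
none is, then $Q=q(\bx)$. If exactly one is, then
\[
  Q=\begin{cases}
    q(\bx)+2M|\bx|, & (\xi_j,\eta_j)=(1,0),\\
    q(\bx)-q(\by_j)+M|\bx-\by_j|, & (\xi_j,\eta_j)=(0,1),\\
    q(\bx)+2M|\bx|+M(|\bx-\by_j|-|\by_j|), & (\xi_j,\eta_j)=(1,1).
  \end{cases}
\]
These three expressions are nonnegative and vanish only at $\bx=\bzero$,
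$\by_j$, and $\bzero$, respectively.

For a large integer $\Lambda$ and $0<\delta\le1$, let $g_\delta$ be the
multilinear polynomial that agrees on $\{0,1\}^d$ with
\[
  \Lambda Q+\bgam\cdot\bx+\sum_j\Big((b_j-\bgam\cdot\by_j)\eta_j(1-\xi_j)
  +\delta(\xi_j+\eta_j-\xi_j\eta_j)\Big).
\]
Denote the coordinates of $\Phi(g_\delta)$ belonging to $\xi_j$ and $\eta_j$ by
$\mu_j$ and $\nu_j$. The zeros of $Q$ give the inequalities
\begin{equation}\label{eq:low}
  |\bh\cdot\bx|\le\bgam\cdot\bx\ \ (\bx\in X),\qquad
  |\mu_j|\le\delta,\qquad
  |\mu_j+\nu_j|\le\delta,\qquad
  |\bh\cdot\by_j+\nu_j|\le b_j+\delta .
\end{equation}
They define a bounded set, because $\Pi$ is bounded. If $\Lambda$ is large
enough, all other inequalities of $\Phi(g_\delta)$ are redundant for every
$\delta\le1$.

Integrating out $\mu_j$ and $\nu_j$ leaves a weight between $0$ and
$(2\delta)^2$ that depends on $\bh\cdot\by_j$ and vanishes for
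$|\bh\cdot\by_j|>b_j+3\delta$. If $b_j>0$, it equals $(2\delta)^2$ for
$|\bh\cdot\by_j|\le b_j-\delta$. If $b_j=0$, its integral over $\R$ is
$(2\delta)^3$. The origin satisfies all inequalities of $\Pi$ strictly, so the
volumes of nearby parallel sections converge to that of $\Pi$. With $e$
denoting the present number of equations, we obtain
\begin{equation}\label{eq:limit}
  \vol\Phi(g_\delta)=(2\delta)^{2(r+s)+e}\big(\vol_*\Pi+o(1)\big).
\end{equation}

For all small $\delta$, the left-hand side equals $V(g_\delta)$ for one piece
$V$. The coefficients of $g_\delta$ are integer affine functions of $\delta$.
Comparing the lowest power of $\delta$ in \eqref{eq:limit} shows that
$\vol_*\Pi$ is a $\Z[1/2]$-linear combination of the coefficients of $V$.
Lemma~\ref{le:five} completes the proof.
\end{proof}

\section{Long Fractions: Lattices Near $\Z^n$}

We now construct polytopes of the form \eqref{eq:Pi} with $O(m)$ variables
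whose volumes involve nearly $m!$ primes. So many primes require numbers of
size $m^{\Omega(m)}$, whereas the coefficients of the equations are $0$ and
$\pm1$. Repeated doubling would need of the order of $m\log m$ variables. A
Hadamard matrix does the same work with $O(m)$.

\subsection{Construction of the polytopes}

Let $m\ge2$ be a power of two and $R\defeq2m$. Define
\[
  \beta_i\defeq R^{m-1-i},\qquad
  \sigma_i\defeq\beta_1+\cdots+\beta_i\qquad(1\le i<m),
\]
and $\beta_m\defeq-\sigma_{m-1}$. Note that $1\le\sigma_i<R^{m-1}$. The
\emph{permutohedron} $\cP$ is the convex hull of all permutations of
$(\beta_1,\ldots,\beta_m)$. By Rado's theorem \cite[Sec.~2]{postnikov09}, it is
given by
\begin{equation}\label{eq:rado}
  \sum_{i=1}^mh_i=0,\qquad
  \sum_{i\in N}h_i\le\sigma_{|N|}
\end{equation}
for all nonempty proper subsets $N$ of $\{1,\ldots,m\}$.

Let $\ell(\bh)\defeq\sum_iih_i$. Let $c$ be an integer with
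$R^m\le c\le2R^m$, to be chosen later, and let $c_0,\ldots,c_{R-1}$ be its
digits in base $R$. Let $(H_{ij})$ be a Hadamard matrix of order $R$, indexed
from $0$. We use the $8m$ variables
\[
  h_1,\ldots,h_m,\quad t_0,\ldots,t_R,\quad t'_0,\ldots,t'_{R-1},\quad
  o_1,\ldots,o_{R-1},\quad o'_1,\ldots,o'_m
\]
and the $7m$ equations
\begin{equation}\label{eq:equations}
  \sum_ih_i=0,\qquad
  t'_i=\sum_{j<R}H_{ij}t_j,\qquad
  t_{j+1}=\sum_{i<R}H_{ij}t'_i,\qquad
  o_l=\sum_{j\colon c_j\ge l}t_j,\qquad
  o'_l=\sum_{i\ge l}h_i .
\end{equation}
Eliminating the $t'_i$ gives $t_{j+1}=Rt_j$. With $t\defeq t_0$, we thus have
$t_j=R^jt$, $\sum_lo_l=ct$, and $\sum_lo'_l=\ell(\bh)$. Each equation
eliminates one variable with coefficient $1$. The equations are therefore
independent, and $\vol_*$ is the ordinary volume in the coordinates
$h_1,\ldots,h_{m-1},t$. We add one inequality,
$|\sum_lo_l+\sum_lo'_l|\le b$.

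It remains to specify $q$ and $\bgam$. Call the binary variable belonging to
$h_i$ $x_i$, and that belonging to $t_{m-1-i}$ $z_i$, for $1\le i<m$. Let $q$
be
\[
  \Big(\sum_{i=1}^mx_i-\sum_{i=1}^{m-1}z_i\Big)^2
  +\sum_{i=1}^{m-2}z_{i+1}(1-z_i)
\]
plus the sum of all other binary variables. At a point of $X$, the $x_i$
indicate a nonempty proper subset $N$, and $z_i=1$ precisely for $i\le|N|$.
Give $\bgam$ the entry $\beta_i$ at $z_i$ and $0$ elsewhere. The inequalities
from $X$ are then $|\sum_{i\in N}h_i+t\sigma_{|N|}|\le\sigma_{|N|}$.

By \eqref{eq:rado}, we have represented
\begin{equation}\label{eq:Pib}
  \Pi_b=\{(\bh,t)\colon|t|\le1,\ \ \bh\in(1-t)\cP,\ \ -\bh\in(1+t)\cP,\ \
  |ct+\ell(\bh)|\le b\}
\end{equation}
in the form \eqref{eq:Pi}, with $r=8m$ and $s=7m+1$.

\subsection{Calculation of the volume}

For a permutation $\pi$, consider the vertex of $\cP$ with $h_{\pi(i)}=\beta_i$
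for all $i$. The value of $\ell$ there is
\[
  \ell_\pi=\sum_{i=1}^{m-1}\big(\pi(i)-\pi(m)\big)R^{m-1-i}.
\]
This is an expansion in base $R$ with digits of magnitude less than $R/2$.
Hence $|\ell_\pi|<R^{m-1}$, and $\ell_\pi$ determines the digits, which in turn
determine $\pi$. The $m!$ integers $\ell_\pi$ are thus distinct.

\begin{lemma}\label{le:volume}
For the polytopes \eqref{eq:Pib},
\begin{equation}\label{eq:volume}
  \vol_*\Pi_c-\vol_*\Pi_{c-1}
  =\frac{2}{m!}\sum_\pi\frac{1}{(c-\ell_\pi)
  \prod_{i=1}^{m-1}\big(\pi(i)-\pi(i+1)\big)} .
\end{equation}
If $m$ is large, then $c$ can be chosen so that the denominator of
\eqref{eq:volume} has at least $m!/(3m\ln R)$ distinct prime factors greater
than $R^m/2$.
\end{lemma}

\begin{proof}
Write $t=1-\lambda$ and $\bh=\lambda\by$, with $\lambda\ge0$ and $\by\in\cP$.
Then $ct+\ell(\bh)=c-\lambda(c-\ell(\by))\le c$. By central symmetry, the last
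condition in \eqref{eq:Pib} is redundant for $b=c$. For $b=c-1$, it removes the
points of the pyramid $\lambda(c-\ell(\by))<1$ and of its negative, and these
two sets are disjoint.

The whole pyramid lies in $\Pi_c$. Indeed, $\lambda R^{m-1}\le1/3$ in the
pyramid, so
\[
  -\sum_{i\in N}h_i=\sum_{i\notin N}h_i\le\lambda\sigma_{m-|N|}
  \le\tfrac13\le(1+t)\sigma_{|N|}.
\]
Integrating over $\lambda$ shows that the left-hand side of \eqref{eq:volume}
is $(2/m)\int_\cP(c-\ell(\by))^{-m}\dd\by$.

The edges of $\cP$ at the vertex $\pi$ have the directions
$\be_{\pi(i+1)}-\be_{\pi(i)}$, which form a basis of the integer vectors with
sum zero. Brion's formula \cite{brion88} expresses the integral of an
exponential over a polytope as the sum of the (analytically continued)
integrals over its vertex cones. For $s>0$, it gives
\[
  \int_\cP e^{s\ell(\by)}\dd\by
  =\sum_\pi\frac{e^{s\ell_\pi}}
  {s^{m-1}\prod_{i=1}^{m-1}\big(\pi(i)-\pi(i+1)\big)} .
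\]
Multiply by $s^{m-1}e^{-sc}$ and integrate over $s>0$. The left-hand side
becomes $(m-1)!\int_\cP(c-\ell(\by))^{-m}\dd\by$, which proves
\eqref{eq:volume}.

Now draw $c$ uniformly from its range. For each $\pi$, the possible values of
$c-\ell_\pi$ include all integers between $\frac54R^m$ and $\frac74R^m$. By the
prime number theorem, $c-\ell_\pi$ is prime with probability at least
$1/(3m\ln R)$ if $m$ is large. Hence some $c$ makes at least $m!/(3m\ln R)$ of
these numbers prime.

Let $p=c-\ell_\pi$ be one of these primes. Then $p>R^m/2>m$. The numbers
$c-\ell_{\pi'}$ are distinct, and the ratio of any two is less than $2$, so $p$
divides no other one. Exactly one term of \eqref{eq:volume} thus has $p$ in its
denominator, and so does the sum.
\end{proof}

\subsection{Selection of the lattice}

\begin{theorem}\label{th:main}
For every sufficiently large $n$, there is an $n\times n$ Gram matrix $\bA$
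with integer entries of $O(n^3\log n)$ bits and $G(\bA)<1/10$ such that the
denominator of $E(\bA)$ has at least $n^{n/100}$ distinct prime factors. For
inputs of this size, the worst-case time needed to calculate the NSM exactly is
$n^{\Theta(n)}$.
\end{theorem}

\begin{proof}
Assume first that $n=46m+4$, where $m$ is a large power of two. This is the
dimension in Lemma~\ref{le:transfer} for $r=8m$ and $s=7m+1$. Each prime from
Lemma~\ref{le:volume} divides the denominator of $\vol_*\Pi_c$ or of
$\vol_*\Pi_{c-1}$, so it occurs in one of ten cubic phases. In one of these
phases, $T$, at least $m!/(30m\ln R)$ primes greater than $R^m/2$ therefore
occur. We call these primes \emph{large.} They exceed $4n+2$.

Write the inequalities of this phase as $\rho(\bA)>0$, with integer
coefficients of size $n^{O(n)}$. The system $\rho(\bA)\ge1$ is feasible and has
$n(n+1)/2$ unknowns. Applying Cramer's rule to a minimal face and clearing
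denominators gives an integer solution $\bA_0$ with entries of $O(n^3\log n)$
bits. Let
\[
  \bA=M_1\bI+M_0\bA_0+\boldsymbol{Z},
\]
where $\boldsymbol{Z}$ is symmetric, with its entries on and above the diagonal
drawn independently and uniformly from $\{0,\ldots,4n+1\}$. We have
$\rho(\bI)\ge0$. For a suitable integer $M_0=n^{O(n)}$, the matrix $\bA$ thus
lies in the phase for all $\boldsymbol{Z}$ and all $M_1\ge0$. We take an
integer $M_1$ of $O(n^3\log n)$ bits for which the eigenvalues of $\bA/M_1$
always lie in $[0.99,1.01]$. Then $G(\bA)\le1.01/(0.99\cdot12)<1/10$.

Let $p$ be a large prime and $p^e$ its highest power in a denominator of $P_T$.
Modulo $p$, the polynomial $p^eP_T$ is nonzero and has degree $2n+1$. By the
Schwartz--Zippel lemma \cite{schwartz80}, it vanishes at $\bA$ with probability
at most $(2n+1)/(4n+2)=1/2$. When it does not vanish, $p$ divides the
denominator of $P_T(\bA)$ and hence that of $E(\bA)=P_T(\bA)/(\det\bA)^2$. For
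some $\boldsymbol{Z}$, at least half of the large primes do so.

For general $n$, take the largest power of two $m$ with $46m+4\le n$ and extend
$\bA$ by diagonal entries $M_1$. This adds a multiple of $1/12$ to $E$ and
preserves the bounds on the eigenvalues. Since $m>(n-4)/92$, the number of
primes is at least $m!/(60m\ln2m)\ge n^{n/100}$ for large $n$.

The denominator has at least as many bits as prime factors, which bounds the
running time from below. Theorem~\ref{th:upper} bounds it from above.
\end{proof}

\subsection{Further consequences}

Long fractions are not confined to poor quantizers.

\begin{corollary}\label{co:good}
For every $G_0>1/(2\pi e)$, there is a constant $\kappa>0$ with the following
property. For all large $n$, some $n\times n$ integer Gram matrix with entries
of $n^{O(1)}$ bits has $G(\bA)<G_0$ and at least $n^{\kappa n}$ distinct primes
in the denominator of $E(\bA)$.
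\end{corollary}

\begin{proof}
Fix $0<\delta<1$ with $(2\pi e)^{\delta-1}10^{-\delta}<G_0$. Let $\bA_2$ be the
matrix of Theorem~\ref{th:main} in dimension $n_2=\lceil\delta n\rceil$, and let
$n_1=n-n_2$. There are lattices between $p\Z^{n_1}$ and $\Z^{n_1}$, with
$p=n_1^{O(1)}$, whose NSMs tend to $1/(2\pi e)$ \cite{ordentlich16}. Let
$\bA_1$ be the Gram matrix of the Hermite basis of such a lattice.

The product with Gram matrix $\mathrm{diag}(\lambda\bA_1,\mu\bA_2)$ has
$E=\lambda E(\bA_1)+\mu E(\bA_2)$. Its NSM equals
$G(\bA_1)^{n_1/n}G(\bA_2)^{n_2/n}$ when
$\lambda E(\bA_1)/n_1=\mu E(\bA_2)/n_2$ \cite{agrell23}. Choose integers
$\lambda$ and $\mu$ of $n^{O(1)}$ bits for which both $\lambda/\mu$ and
$\lambda/(\mu+1)$ are within a factor $1+1/n$ of this ratio. For large $n$,
both products have NSMs below $G_0$. Their mean square errors differ by
$E(\bA_2)$, so one of them has at least half of its primes in the denominator.
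\end{proof}

Optimal parameters can be equally long. If $K$ is the lattice of
Theorem~\ref{th:main}, then the NSM of $K\times a\Z$ is minimal at
$a^2=12E(\bA)/n$.

\section{Optimal Parameters: Glued Rectangular Lattices}

\subsection{Calculation of the second moment}

Consider the rectangular lattice with squared side lengths $t,w_1,\ldots,w_k$,
glued with the center of its cell. We call this lattice a \emph{block.} Let
$U_0,\ldots,U_k$ be independent and uniform on $[-1,1]$, let
$Y\defeq\sum_{i\ge1}w_iU_i$, and denote expectation by $\langle\cdot\rangle$.

In units of the side lengths, the $i$th coordinate of a random point has the
distances $(1\pm U_i)/4$ from the two cosets. The two squared Euclidean
distances differ by $(Y+tU_0)/4$. Their minimum is their mean less half their
absolute difference, so the block has the mean square error
\begin{equation}\label{eq:block}
  F(t)=\frac{t+\sum_iw_i}{12}-\frac{\langle|Y+tU_0|\rangle}{8}
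  =\frac{t+\sum_iw_i}{12}-\frac{t^2+\sum_iw_i^2/3-\psi(t)}{16t},
\end{equation}
where $\psi(t)\defeq\langle(|Y|-t)_+^2\rangle$. Integrating over one $U_i$ at a
time gives, for $t>0$,
\begin{equation}\label{eq:psi}
  \psi(t)=\frac{4}{(k+2)!\,2^k\prod_iw_i}
  \sum_{s_1,\ldots,s_k=\pm1}s_1\cdots s_k\Big(\sum_is_iw_i-t\Big)_+^{k+2}.
\end{equation}
The derivative of $\langle|Y+tU_0|\rangle$ is
$\frac12\langle(1-Y^2/t^2)_+\rangle$. Hence $F$ is twice continuously
differentiable, with
\begin{equation}\label{eq:bounds}
  F'(t)>0,\qquad tF''(t)\ge-\tfrac18 .
\end{equation}

\begin{theorem}\label{th:sharpP}
Given an integer Gram matrix $\bA$ in binary and an integer $l$ in unary, it is
\#P-hard under Turing reductions to calculate $E(\bA)$ to within $2^{-l}$, even
for blocks. For all lattices, this problem can be solved in polynomial time
with a \#P oracle.
\end{theorem}

\begin{proof}
It is \#P-hard to find the volume of the unit cube cut by one inequality with
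positive integer coefficients \cite{dyer88}. By symmetry, it is thus \#P-hard
to find $\Pr(Y>b)$ for positive integers $w_1,\ldots,w_k,b$. This probability
equals $\psi''(b)/4$.

By \eqref{eq:psi}, $\psi$ is a polynomial of degree at most $k+2$ on $[b,b+1]$.
It can be interpolated from the values of $F$ at $k+3$ equally spaced points.
These values have a known common denominator of polynomial length, so they are
recovered exactly from approximations with polynomial $l$. A rescaling makes
the Gram matrices integral.

Conversely, the integrand in \eqref{eq:E} has a Lipschitz constant of
polynomial length. It suffices to sum it over a grid whose coordinates have
polynomially many bits. Each term can be evaluated with an NP oracle. After
scaling, the sum is therefore in $\#\mathrm{P}^{\mathrm{NP}}$, and every such
function can be computed in polynomial time with a \#P oracle \cite{toda92}.
\end{proof}

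The nearest point of a block is found by rounding twice. The hardness in
Theorem~\ref{th:sharpP} therefore does not come from the closest point problem.

\subsection{Optimization of the NSM}

\begin{theorem}\label{th:algebraic}
A positive real number $\alpha$ is the unique minimizer of the NSM in some
family \eqref{eq:glued} if and only if it is algebraic. The lattices $K_1$ and
$K_2$ can be taken to be rectangular and of equal dimension.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:poly}, $G^n$ is a piecewise rational function of $t\defeq a^2$,
with rational coefficients and rational breakpoints. A unique minimizer is a
breakpoint or a zero of the derivative of a nonconstant piece, so it is
algebraic.

For the converse, let $\theta\defeq\alpha^2$. Take a product of blocks with
rational $w_i$, and multiply the squared sides of block $j$ by a rational
$\mu_j>0$. The first side of each block is assigned to $aK_2$ and the others to
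$K_1$. Add unglued sides to both components so that their dimensions become
equal. For any rational $C>0$, these sides can be chosen to contribute $C+t$,
which gives
\[
  E(t)=C+t+\sum_j\mu_jF_j(t).
\]
After a common rescaling, all squared sides of $K_1$ and $K_2$ are even
integers, and the family has the form \eqref{eq:glued}.

The NSM is proportional to $t^{-1/2}E(t)$, so its derivative has the sign of
$Z(t)\defeq tE'(t)-E(t)/2$. By \eqref{eq:bounds},
\[
  Z'(t)=\tfrac12E'(t)+tE''(t)\ge\tfrac12-\tfrac18\sum_j\mu_j .
\]
It is therefore enough to achieve $Z(\theta)=0$ with $\sum_j\mu_j<4$.

For an odd $k\ge3$ and a small rational $\eta>0$, we use two blocks with
$w_2=\cdots=w_k=\eta$. In the first, $w_1$ is chosen so that
$t_+\defeq w_1+(k-1)\eta$ lies in $(\theta,\theta+\eta)$. In the second, it is
chosen so that $t_-\defeq w_1-(k-1)\eta$ lies in $(\theta-\eta,\theta)$. For
$t$ near $\theta$, the sum \eqref{eq:psi} for the first block has only one
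nonzero term. For the second block, the nonzero terms are those with $s_1=1$,
except the one with $s_2=\cdots=s_k=-1$. With
$\omega\defeq(k+2)!\,2^{k-2}w_1\eta^{k-1}$, we get, respectively,
\[
  \psi(t)=\frac{(t_+-t)^{k+2}}{\omega},\qquad
  \psi(t)=\frac{\big\langle(w_1+\eta U_2+\cdots+\eta U_k-t)^3\big\rangle}{3w_1}
  -\frac{(t_--t)^{k+2}}{\omega}.
\]
Near $\theta$, the function $16\omega F(t)$ is thus a Laurent polynomial with
rational coefficients. As $\eta\to0$, it converges coefficientwise to
$\pm(\theta-t)^{k+2}/t$. We give the two blocks the weights
$\mu=16\omega\lambda_k^\pm$. Their contributions to $Z$ then converge to
$\pm\lambda_k^\pm Z_k$, where
\[
  Z_k(t)\defeq-(\theta-t)^{k+1}\Big(k+\frac12+\frac{3\theta}{2t}\Big).
\]

Let $\chi$ be the minimal polynomial of $\theta$. We work in the ring
$\mathcal{R}\defeq\R[t]/(\chi)$, in which $t$ is invertible, and claim that the
$Z_k$ span the hyperplane of elements vanishing at $\theta$. Otherwise there
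are complex numbers $\gamma_z$, not all zero and indexed by the roots
$z\ne\theta$ of $\chi$, with $\sum_z\gamma_zZ_k(z)=0$ for all odd $k\ge3$. The
sequences $\rho^j$ and $j\rho^j$ for distinct nonzero $\rho$ are linearly
independent. Hence $\sum\gamma_z=\sum\gamma_z/z=0$ within each group of roots
having the same value $\rho=(\theta-z)^2$. A group contains at most two roots,
so all $\gamma_z$ vanish. This proves the claim.

Fix finitely many $k$ for which the $Z_k$ span the hyperplane, and use their
blocks. We require the Laurent polynomial representing $Z$ near $\theta$ to
vanish in $\mathcal{R}$. This is a system of linear equations in $C$ and the
$\lambda_k^\pm$, with rational coefficients. Its limit as $\eta\to0$ is
\[
  \frac{t-C}{2}+\sum_k(\lambda_k^+-\lambda_k^-)Z_k=0 .
\]
By the claim, the limiting system has full row rank and a solution with
$C=\theta$ and all $\lambda_k^\pm>0$. For small $\eta$, the actual system thus
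has a solution close to this one. Since that system is rational, it has a
rational solution just as close, which is positive. This solution gives
$Z(\theta)=0$. It also gives $\sum_j\mu_j<4$ for small $\eta$, because
$\omega\to0$.
\end{proof}

\section{Conclusions}

The exact NSM of a concisely described lattice can have $n^{\Omega(n)}$ digits.
The key step is to compare the second moment formulas of a few phases near
$\Z^n$. Their differences give the volume of a single facet, and this facet can
be made to reproduce a polytope whose vertices contribute different primes.
Constructing the face hierarchy is consequently optimal in the worst case, up
to the constant in the exponent. The true exponent of the length lies between
$n/100$ and $(\frac12+o(1))n$, and we have not tried to optimize the lower
value.

The lower bound concerns explicit fractions and worst-case lattices in high
dimensions. It does not exclude short formulas for lattices with large symmetry
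groups, and it is open whether typical lattices have long NSMs. Likewise, the
lattices of Theorem~\ref{th:algebraic} are optimal only within their families,
and the conjectured optimality of the lattices in \cite{source} is not
addressed here. The theorem does show that gluing and scaling by themselves
impose no restriction on the algebraic numbers that arise. Which of these
numbers belong to globally optimal lattice quantizers remains unknown.

\end{document}
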